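# Local Boundedness Properties for Operators That Are Monotone along Subspaces

Claude

*Autonomous unpublished manuscript*

We ask when the local boundedness theorem for monotone operators survives if monotonicity is required only along finitely many subspaces of $\mathbb{R}^n$, with no measurability or continuity assumption. For subspaces spanned by algebraic vectors and satisfying a lattice condition, we show that local boundedness and almost everywhere differentiability hold exactly when certain linear systems, one for each Galois conjugate of the family, have only the zero solution. For algebraic planes in general position the lattice condition can be omitted. In particular, $n(n-1)/2$ suitable rational planes suffice, whereas for $n\ge4$ almost every finite family of planes fails. We also characterize the countable families of closed subspaces of a Banach space that suffice for premonotone operators with locally bounded errors and the Baire property.

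Keywords: Monotone operator, generalized monotone operator, locally bounded operator, additive map

2020 Mathematics Subject Classification: 47H05, 49J53, 47H04, 39B22

## 1. Introduction

A monotone operator on a Banach space is locally bounded in the interior of its domain [14], and in finite dimensions it is differentiable almost everywhere there [13]. Neither theorem assumes measurability or continuity: the inequality alone produces the regularity. It is therefore of interest to know how far the inequality can be weakened. Local boundedness was extended to approximately monotone operators by Veselý [17], to premonotone operators in $\mathbb{R}^n$ by Iusem, Kassay and Sosa [10], and to premonotone operators in Banach spaces by Alizadeh, Hadjisavvas and Roohi [3]; see also [2]. These papers add an error term, but they still impose the inequality on every pair of points.

One may also reduce the set of pairs, and require the inequality only when $x-y$ belongs to one of several given subspaces. The gradient of a smooth separately convex or rank-one convex function is monotone in this sense (see [9] for the regularity of such functions). The closest earlier result known to us is due to Balogh, Calogero and Pini [6], who proved local boundedness for everywhere defined maximal horizontally monotone operators on the Heisenberg group. Integral estimates for a vector field in terms of a few directional derivatives of its components go back to de Figueiredo [8] (see also [16]). They presuppose integrability, which is not available here.

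In this paper we determine, for a large class of finite families of subspaces of $\mathbb{R}^n$, whether the theorems of Rockafellar and Mignot remain valid for *all* operators that are monotone along the family. The answer depends on arithmetic. For real algebraic numbers $\alpha,\beta\notin\{0,1\}$, consider the six planes of $\mathbb{R}^4$ spanned by

$$\{e_1,e_2\},\ \{e_3,e_4\},\ \{e_1,e_3\},\ \{e_2,e_4\},\ \{e_1+e_2,\,e_3+e_4\},\ \{e_1+\alpha e_2,\,e_3+\beta e_4\}.\tag{1}$$

We will show that monotonicity along these planes forces local boundedness if and only if $\alpha$ and $\beta$ have different minimal polynomials over $\mathbb{Q}$. The same condition occurs in Daróczy's theorem on additive solutions of $f(\alpha t)=\beta f(t)$ [7]. The main point here is the positive direction: if no additive map is a counterexample, then no operator is.

Section 2 describes the additive obstruction and the class of families that we treat. Section 3 contains the main result, Theorem 3.6. It rests on a bound for the operator on a whole ball in terms of its values at finitely many points. The geometric picture behind the proof is that of a prestressed framework [15], and irrational subspaces are handled with the embedding used for model sets [12]. In Section 4 we turn to Banach spaces and show that, for operators with the Baire property, the criterion is different and involves no arithmetic.

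We use the following notation. For $T:X\to2^{X^*}$, the domain of $T$ is $D(T)$, and $m_T(x)=\inf\{\|x^*\|:x^*\in T(x)\}$. The operator is locally bounded at $x$ if it maps some neighborhood of $x$ onto a bounded set. Open balls are denoted by $B(x,r)$, and $t^\pm=\max\{\pm t,0\}$. We identify $\mathbb{R}^n$ with its dual, write $|\cdot|$ for the Euclidean norm, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb{C}^n$. We call $T$ differentiable at $x$ if $T(x)=\{x^*\}$ and, for some linear map $L$,

$$\sup_{y^*\in T(y)}|y^*-x^*-L(y-x)|=o(|y-x|).$$

## 2. σ-Monotone operators along subspaces

**Definition 2.1.** Let $X$ be a Banach space, $T:X\to2^{X^*}$ an operator, and $\mathcal E$ a family of closed subspaces of $X$.

(i) Given $E\in\mathcal E$ and $\sigma:D(T)\to\mathbb{R}_+$, $T$ is *σ-monotone along $E$* if

$$\langle x^*-y^*,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\|x-y\|$$

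whenever $x^*\in T(x)$, $y^*\in T(y)$ and $x-y\in E$.

(ii) $T$ is *$\mathcal E$-premonotone* if, for each $E\in\mathcal E$, it is $\sigma_E$-monotone along $E$ for some locally bounded $\sigma_E$. It is *$\mathcal E$-monotone* if every $\sigma_E$ can be taken to be zero.

**Remark 2.2.** (i) For $E=X$, part (i) is the notion studied in [3, 10]. When $\sigma$ is constant, the property is preserved if $T$ is replaced by $T(x_0+r\,\cdot)-c$ with $r>0$ and $c\in X^*$.

(ii) In [3] no bound on $\sigma$ is needed, but here one is. Let $\mathcal E$ be a finite family of proper subspaces, choose $u$ outside their union and $a\ne0$, and set $T(u/k)=ka$ for $k\in\mathbb{N}$ and $T=0$ elsewhere. Each translate of a member of $\mathcal E$ contains at most one point $u/k$. Hence $T$ is σ-monotone along every member for the finite function

$$\sigma(x)=\max\big(\{0\}\cup\{k\|a\|:x-u/k\in\textstyle\bigcup\mathcal E\}\big).$$

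Yet $T$ is not locally bounded at $0$.

Until Section 4 we take $X=\mathbb{R}^n$ and a finite family $\mathcal E=\{E_1,\dots,E_N\}$. We say that $\mathcal E$ is *defined over* a field $K\subseteq\mathbb{R}$ if each $E_j$ is spanned by vectors of $K^n$. Every finite family is defined over some countable field.

**Definition 2.3.** An additive map $f$ from $\mathbb{R}^n$ or $K^n$ into $\mathbb{R}^n$ is *$\mathcal E$-skew* if $f(x)\perp E_j$ for every $j$ and every $x\in E_j$ in its domain. The family $\mathcal E$ is *degenerate* if there exists a nonzero $\mathcal E$-skew map on $\mathbb{R}^n$, and *nondegenerate* otherwise.

**Proposition 2.4.** *Let $\mathcal E$ be defined over a countable field $K$.*

(i) *$\mathcal E$ is degenerate if and only if there exists a nonzero $\mathcal E$-skew map on $K^n$. In this case some single-valued $\mathcal E$-monotone operator on $\mathbb{R}^n$ is unbounded on every nonempty open set.*

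(ii) *If $K$ is a number field, then $\mathcal E$ is degenerate if and only if there exist a field embedding $\tau:K\to\mathbb{C}$ and a complex matrix $A\ne0$ such that*

$$\langle A\tau(x),y\rangle=0\qquad\text{for all }j\text{ and all }x,y\in E_j\cap K^n.\tag{2}$$

**Proof.** (i) If $f\ne0$ is $\mathcal E$-skew on $\mathbb{R}^n$, then $f(\lambda e_i)\ne0$ for some $\lambda$ and $i$. Thus $x\mapsto f(\lambda x)$ is a nonzero $\mathcal E$-skew map on $K^n$.

Conversely, let $g\neq0$ be $\mathcal E$-skew on $K^n$. Choose a $K$-linear projection $P:\mathbb{R}\to K$ and apply it coordinatewise. It maps $E_j$ into $E_j\cap K^n$, so $f=g\circ P$ is a nonzero $\mathcal E$-skew map on $\mathbb{R}^n$. It is $\mathcal E$-monotone because $\langle f(x-y),x-y\rangle=0$ for $x-y\in E_j$. It vanishes on the dense set $(\ker P)^n$, so it is discontinuous. A discontinuous additive map is unbounded on every nonempty open set.

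(ii) Every additive map $g:K^n\to\mathbb{C}^n$ has the form $\sum_\tau A_\tau\tau(\cdot)$. If $g$ is $\mathcal E$-skew and $x,y\in E_j\cap K^n$, then $\sum_\tau\tau(c)\langle A_\tau\tau(x),y\rangle=0$ for all $c\in K$. The embeddings are linearly independent, so each $A_\tau$ satisfies (2). Conversely, if (2) holds, then the real or the imaginary part of $A\tau(\cdot)$ is a nonzero $\mathcal E$-skew map. □

It suffices to check (2) on bases, so this is a finite linear system for each $\tau$. For $K=\mathbb{Q}$, nondegeneracy means that no nonzero bilinear form vanishes on all the sets $E_j\times E_j$.

**Proposition 2.5.** *If $1\le k\le n/2$, then for every $N$ almost every $N$-tuple of $k$-dimensional subspaces of $\mathbb{R}^n$ is degenerate.*

**Proof.** Almost every tuple has the form $E_j=\{(u,M_ju,M_j'u):u\in\mathbb{R}^k\}$, where $M_j$ is a $k\times k$ matrix and all entries of all $M_j,M_j'$ are algebraically independent over $\mathbb{Q}$. Let $K$ be the field generated by these entries. Let $\tau$ be the automorphism of $K$ that transposes each $M_j$ and fixes the entries of each $M_j'$. The map $g(u,v,w)=(-\tau(v),\tau(u),0)$ is $\mathcal E$-skew on $K^n$, since

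$$-\langle\tau(M_j)\tau(u),u_1\rangle+\langle\tau(u),M_ju_1\rangle=0\qquad(u\in K^k,\ u_1\in\mathbb{R}^k).$$

Proposition 2.4(i) applies. □

From now on, $K\subseteq\mathbb{R}$ is a number field over which $\mathcal E$ is defined. A *lattice* is a finitely generated subgroup of $K^n$ that spans $K^n$ over $\mathbb{Q}$.

**Definition 2.6.** A lattice $\Gamma$ is *adapted* to $\mathcal E$ if, for every hyperplane $L$ through the origin of $\mathbb{R}^n$, the groups $\Gamma\cap E_j$ with $E_j\not\subseteq L$ generate $\Gamma$.

Adapted lattices exist under a purely geometric assumption. The descent in the next proof is in the spirit of Langton's method [11].

**Proposition 2.7.** *If any $m$ members of $\mathcal E$ span $\mathbb{R}^n$ and $N>m(m-1)$, then $\mathcal E$ has an adapted lattice.*

**Proof.** Start with any lattice $\Gamma^0$, and write $\Gamma^t_j=\Gamma^t\cap E_j$. If $\Gamma^t$ fails Definition 2.6 for a hyperplane $L$, set

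$$\Gamma^{t+1}=\sum_{E_j\not\subseteq L}\Gamma^t_j\subsetneq\Gamma^t.$$

At most $m-1$ members lie in $L$, and $N-(m-1)\ge m$. Hence $\Gamma^{t+1}$ is a lattice.

Put $i_t=[\Gamma^0:\Gamma^t]$ and $i_{t,j}=[\Gamma_j^0:\Gamma_j^t]$. At each step at most $m-1$ of the groups $\Gamma_j^t$ change, each by an index at most $[\Gamma^t:\Gamma^{t+1}]$. Thus $\prod_ji_{t,j}\le i_t^{m-1}$. Let $M$ consist of $m$ indices $j$ with the smallest values of $i_{t,j}$. Then

$$i_t\le\Big[\Gamma^0:\sum_{j\in M}\Gamma_j^t\Big]\le c\prod_{j\in M}i_{t,j}\le c\,i_t^{m(m-1)/N},$$

where $c$ is the largest index in $\Gamma^0$ of a sum of $m$ of the groups $\Gamma_j^0$. So $i_t$ is bounded, and the process stops. □

Write $K\otimes_{\mathbb{Q}}\mathbb{R}=\mathbb{R}\times K'$, where the first factor corresponds to the inclusion $K\subseteq\mathbb{R}$. Set $Y=(K')^n$ and give $Y$ a Euclidean norm. We obtain an additive embedding $x\mapsto\hat x=(x,x')$ of $K^n$ into $\mathbb{R}^n\times Y$. (If $K=\mathbb{Q}$, then $Y=\{0\}$ and $\hat x=x$.) It has the following properties.

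(a) The image of a lattice is discrete and spans $\mathbb{R}^n\times Y$.

(b) The image of $E_j\cap K^n$ is dense in a subspace of the form $E_j\times E_j'$.

(c) If $\mathcal E$ has an adapted lattice $\Gamma$ and $0\ne\zeta\in\mathbb{R}^n\times Y$, then the members $E_j$ with $E_j\times E_j'\not\subseteq\zeta^\perp$ span $\mathbb{R}^n$.

The first two follow by tensoring with $\mathbb{R}$. If (c) failed, those members would lie in a hyperplane $L$. The groups $\Gamma\cap E_j$ with $E_j\not\subseteq L$ would then be mapped into $\zeta^\perp$. They generate $\Gamma$, which contradicts (a).

**Definition 2.8.** A map $U:H\to\mathbb{R}^n$ on a set $H\subseteq\mathbb{R}^n$ is a *flex* if $U(h)-U(k)\perp E_j$ whenever $h-k\in E_j$. The set $H$ is *rigid* if every flex on $H$ is constant.

**Proposition 2.9.** *If $\mathcal E$ is nondegenerate and has an adapted lattice $\Gamma$, then there exists a finite rigid set $H$ that contains $0$ and a basis of $\mathbb{R}^n$.*

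**Proof.** Choose a finite symmetric generating set of each $\Gamma\cap E_j$. By (c) and compactness there exists $c>0$ with the following property. For every unit vector $\zeta$, the members $E_j$ having a generator $e$ with $\langle\zeta,\hat e\rangle\le-c$ span $\mathbb{R}^n$.

Consequently, if $x\in\Gamma$ and $|\hat x|$ exceeds some $R_0$, then for a spanning set of members $E_j$ there is $e\in\Gamma\cap E_j$ with $|\hat x+\hat e|<|\hat x|$. The value of a flex at $x$ is therefore determined by its values at points of smaller norm.

Let $\mathcal U_R$ be the space of flexes on the finite set $H_R=\{x\in\Gamma:|\hat x|\le R\}$. We have shown that the restriction maps $\mathcal U_{R'}\to\mathcal U_R$ are injective for $R'\ge R\ge R_0$. The dimensions stabilize, so these maps are bijective for large $R$. Thus the space of flexes on $\Gamma$ is finite-dimensional, and for large $R$ every flex on $H_R$ extends to $\Gamma$. It remains to prove that $\Gamma$ is rigid.

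Suppose that it is not. Translations commute, so they have a common eigenvector in the space of complex flexes modulo constants. Hence there exist a complex flex $U\ne0$ with $U(0)=0$ and a homomorphism $\chi:\Gamma\to\mathbb{C}\setminus\{0\}$ such that

$$U(x+y)=\chi(y)U(x)+U(y).$$

If $\chi\equiv1$, the real and imaginary parts of $U$ extend to $\mathcal E$-skew maps on $K^n$. This contradicts Proposition 2.4(i).

If $\chi\not\equiv1$, interchanging $x$ and $y$ gives $U(x)=(\chi(x)-1)a$ for some $a\ne0$. Let $b\ne0$ be the real or the imaginary part of $a$. Since $U(x)\perp E_j$ for $x\in\Gamma\cap E_j$, we have $\chi=1$ on $\Gamma\cap E_j$ whenever $E_j\not\subseteq b^\perp$. These groups generate $\Gamma$, which is again a contradiction. □

Choose a basis $\mathcal B_j\subseteq\Gamma$ of each $E_j$. Since $H$ is finite and rigid, there is a constant $C_H$ such that every map $U:H\to\mathbb{R}^n$ satisfies

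$$\sum_{h\in H}|U(h)-U(0)|\le C_H\sum_j\ \sum_{e\in\mathcal B_j}\ \sum_{\substack{h,k\in H\\h-k\in E_j}}|\langle U(k)-U(h),e\rangle|.\tag{3}$$

## 3. Local boundedness and related properties

Up to and including Proposition 3.5, we assume that $\mathcal E$ is nondegenerate and has an adapted lattice $\Gamma$, and we fix $H$ as in Proposition 2.9.

We will examine an operator at points $x+sh$, where $x$ runs through a finite set, $h\in H$, and $s$ is small. The points with $h=0$ do not move with $s$, so the operator is bounded on them. If it were unbounded on the others, normalizing and letting $s\to0$ would produce a nonzero function of the following kind.

**Definition 3.1.** The elements of $K^n\times H$ are called *nodes*. A map $U$ from a set of nodes into $\mathbb{R}^n$ is *admissible* if it vanishes at all nodes of the form $(x,0)$ and

$$\langle U(x,h)-U(y,k),x-y\rangle\ge0$$

whenever $x-y$ and $h-k$ belong to the same member of $\mathcal E$.

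Our aim is a finite set of nodes that carries no nonzero admissible map. The difficulty lies at the boundary of such a set, and the next lemma deals with it.

Let $Q=B\times B'$ be the product of the open unit balls of $\mathbb{R}^n$ and $Y$. Call an open set $O\subseteq\mathbb{R}^n\times Y$ *controlled* if there exist a finite set $A\subseteq K^n$ and a constant $C$ with the following property. Each node $(x,h)$ with $\hat x\in O$ belongs to a set $F(x,h)\subseteq(x+A)\times H$ on which every admissible map satisfies

$$\max_{F(x,h)}|U|\le C\sum_{(y,k)\in F(x,h),\ \hat y\in Q}|U(y,k)|.\tag{4}$$

The set $Q$ is controlled. So are open subsets and finite unions of controlled sets.

**Lemma 3.2.** *The closure of $Q$ has a bounded controlled neighborhood.*

**Proof.** By compactness, it suffices to find a controlled neighborhood of each $z\in\partial Q$.

*Case 1: $z=(\xi,\eta)$ with $|\xi|=1$ and $\eta\in B'$.* Set

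$$J=\{j:E_j\not\subseteq\xi^\perp\},\qquad D=\Big\{v\in K^n\cap\bigcup_{j\in J}E_j:\langle\xi,v\rangle>0\Big\}.$$

The set $J$ is nonempty, since otherwise $x\mapsto\langle\xi,x\rangle\xi$ would be $\mathcal E$-skew.

Suppose that $\langle a,v\rangle\ge0$ for all $v\in D$. For each $j\in J$, the restriction of $\langle a,\cdot\rangle$ to $E_j$ is then a nonnegative multiple of that of $\langle\xi,\cdot\rangle$. Hence $x\mapsto\langle a,x\rangle\xi-\langle\xi,x\rangle a$ is $\mathcal E$-skew. It must vanish, so $a\in\mathbb{R}_+\xi$. By the bipolar theorem, the convex cone generated by $D$ contains the open half-space $\{v:\langle\xi,v\rangle>0\}$.

Choose $u_j\in D\cap E_j$ for $j\in J$, and a finite set $D_0\subseteq D$ such that each $u_j$ is interior to the convex cone generated by $D_0$. Multiply the elements of $D_0$, and then the $u_j$, by small positive rationals. We may then find an open neighborhood $O$ of $z$ such that

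$$O+\hat u_{j_1}+\dots+\hat u_{j_l}-\hat v\subseteq Q\qquad(0\le l\le|H|,\ j_i\in J,\ v\in D_0).\tag{5}$$

Moreover, for some constant $C_1$,

$$|a|\le C_1\Big(\langle a,u_j\rangle^++\sum_{v\in D_0}\langle a,v\rangle^-\Big)\qquad(a\in\mathbb{R}^n,\ j\in J),\tag{6}$$

because the right-hand side is continuous, positively homogeneous, and vanishes only at $a=0$.

Next, every $h\in H$ can be joined to $0$ within $H$ by steps belonging to members $E_j$ with $j\in J$. Indeed, the map equal to $\xi$ on the points that can be so joined, and to $0$ on the others, is a flex. It is therefore constant.

Given a node $(x,h)$ with $\hat x\in O$, choose such a path $h=h_0,\dots,h_l=0$ with $l\le|H|$ and $h_i-h_{i+1}\in E_{j_i}$. Put $x_0=x$ and $x_{i+1}=x_i+u_{j_i}$. Let $F(x,h)$ consist of the nodes $(x_i,h_i)$ and $(x_i-v,h_i)$, for $0\le i\le l$ and $v\in D_0$. For an admissible $U$ and $i<l$ we have

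$$\langle U(x_i,h_i),u_{j_i}\rangle\le\langle U(x_{i+1},h_{i+1}),u_{j_i}\rangle,\qquad\langle U(x_i,h_i),v\rangle\ge\langle U(x_i-v,h_i),v\rangle.$$

Thus (6) gives

$$|U(x_i,h_i)|\le C_2\Big(|U(x_{i+1},h_{i+1})|+\sum_{v\in D_0}|U(x_i-v,h_i)|\Big).$$

We have $U(x_l,h_l)=0$, and $\hat x_i-\hat v\in Q$ by (5). Downward induction on $i$ proves (4). Only finitely many vectors $x_i-x$ can occur, so $O$ is controlled.

*Case 2: $z=(x_0,\zeta)$ with $|x_0|\le1$ and $|\zeta|=1$.* By (c), the members $E_j$ with $E_j'\not\subseteq\zeta^\perp$ span $\mathbb{R}^n$. For each of them choose $y_j\in E_j'$ with $|\zeta+y_j|<1$. The point $z+(0,y_j)$ lies in $Q$ or falls under Case 1, so it has a controlled neighborhood $O_j$.

Choose a basis of $\mathbb{R}^n$ consisting of short vectors $w$ from these members. Using (b), approximate each $(\pm w,y_j)$ by some $\hat v$ with $v\in E_j\cap K^n$. We obtain a finite set $V$ that positively spans $\mathbb{R}^n$, and an open neighborhood $O$ of $z$ such that each $O+\hat v$ lies in some $O_j$.

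For $\hat x\in O$ set $F(x,h)=\{(x,h)\}\cup\bigcup_{v\in V}F(x+v,h)$. For an admissible $U$ we have $\langle U(x,h),v\rangle\le\langle U(x+v,h),v\rangle$, whence

$$|U(x,h)|\le C_3\sum_{v\in V}|U(x+v,h)|.$$

Now (4) follows from the same inequality for the sets $F(x+v,h)$. □

**Lemma 3.3.** *There exists a finite set of nodes $F\supseteq\{0\}\times H$ on which every admissible map vanishes identically.*

**Proof.** Let $O$ be the neighborhood from Lemma 3.2, with its finite set $A$. Choose a Lipschitz function $\chi\ge0$ with compact support in $O$ and with $\chi=1$ on $Q$. Let $q$ be a large integer such that $A\subseteq\Gamma/q$. Let $F$ be the union of the sets $F(x,h)$ over all $x\in\Gamma/q$ with $\hat x\in O$ and all $h\in H$. It is finite by (a).

Let $U$ be admissible on $F$. For $W=Q$ and $W=O$ put

$$\Sigma_W=\sum_{x\in\Gamma/q,\ \hat x\in W}\ \sum_{h\in H}|U(x,h)|.$$

Each node belongs to at most $|A||H|$ of the sets $F(x,h)$. Summing (4), we get $\Sigma_O\le C_4\Sigma_Q$, with $C_4$ independent of $q$.

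Now let $e\in\mathcal B_j$, $h-k\in E_j$, and let $x\in\Gamma/q$ satisfy $\hat x\in\operatorname{supp}\chi$. For large $q$ the nodes $(x\pm e/q,h)$ belong to $F$. Both $\langle U(x,h),e\rangle$ and $\langle U(x,k),e\rangle$ lie between the values of $\langle U,e\rangle$ at these two nodes. Therefore

$$|\langle U(x,k)-U(x,h),e\rangle|\le\langle U(x+e/q,h)-U(x-e/q,h),e\rangle.$$

Multiply by $\chi(\hat x)$ and sum over $x$. After summation by parts, the right-hand side becomes

$$\sum_x\big(\chi(\hat x-\hat e/q)-\chi(\hat x+\hat e/q)\big)\langle U(x,h),e\rangle,$$

which is at most a constant times $\Sigma_O/q$. Applying (3) to each $U(x,\cdot)$, and using $U(x,0)=0$, we obtain

$$\Sigma_Q\le\frac{C_5}{q}\Sigma_O\le\frac{C_4C_5}{q}\Sigma_Q,$$

with $C_5$ independent of $q$. For large $q$ this forces $\Sigma_Q=0$. By (4), $U$ vanishes on all of $F$. □

**Theorem 3.4.** *Under the assumptions of this section, there exist a finite set $S\subseteq B(0,1)$ and constants $0<\rho<1$ and $C$ with the following property. Suppose that $B(x,r)\subseteq D(T)$ and that, on this ball, $T$ is σ-monotone along every member of $\mathcal E$ for a constant $\sigma$. Then*

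$$|y^*|\le C\Big(\sigma+\max_{s\in S}m_T(x+rs)\Big)\qquad\text{for all }y\in B(x,\rho r),\ y^*\in T(y).\tag{7}$$

**Proof.** Let $F$ be as in Lemma 3.3. We claim that there exist $s_0>0$ and $C_6$ such that

$$\max_F|t|\le C_6\Big(\sigma+\max_{(y,0)\in F}|t(y,0)|\Big)$$

whenever $|s|\le s_0$, $T$ is σ-monotone along the members of $\mathcal E$, and $t(y,h)\in T(y+sh)$ for all $(y,h)\in F$.

Otherwise there are counterexamples $t_\nu,\sigma_\nu$ with $s_\nu\to0$ and with $\nu$ in place of $C_6$. If $y-z$ and $h-k$ lie in $E_j$, then

$$\langle t_\nu(y,h)-t_\nu(z,k),\,y-z+s_\nu(h-k)\rangle\ge-\sigma_\nu|y-z+s_\nu(h-k)|.$$

Hence a subsequence of $t_\nu/\max_F|t_\nu|$ converges to a nonzero admissible map on $F$. This contradicts Lemma 3.3 and proves the claim.

Set $S_1=\{y:(y,0)\in F\}$. By translation, for $0\ne h\in H$ and $|s|\le s_0$, every element of $T(x+sh)$ has norm at most

$$C_6\Big(\sigma+\max_{y\in S_1}m_T(x+y)\Big).$$

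Apply this successively to the vectors of a basis $h_1,\dots,h_n$ contained in $H$. We obtain a bound for $T$ at all points $x+\sum s_ih_i$ with $|s_i|\le s_0$, in terms of $\sigma$ and the values of $m_T$ on the finite set $x+S_1+\dots+S_1$ ($n$ summands). All points used lie in a ball of fixed radius around $x$. Rescaling gives (7). □

The finite set in (7) also allows us to prove measurability instead of assuming it.

**Proposition 3.5.** *Under the assumptions of this section, every $\mathcal E$-monotone operator $T$ is differentiable almost everywhere in $\operatorname{int}D(T)$.*

**Proof.** Let $t$ be any selection of $T$. The statement is local, so by Theorem 3.4 we may work in an open set where $|t|\le M$.

*Continuity.* Take an invariant mean on all bounded functions on the abelian group $\mathbb{R}^n/\mathbb{Z}^n$ and compose it with periodization. This gives a positive, translation-invariant linear functional $\mu$ on the bounded functions with bounded support. By uniqueness of Haar measure, $\mu$ agrees with the Lebesgue integral on continuous functions. Hence $\mu(g)\ge\int g$ when $g\ge0$ is lower semicontinuous.

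Let $u,e\in E_j$ with $|e|=1$ and $|u|\le\lambda^2$, where $\lambda>0$ is small. Monotonicity between each of $x$, $x+u$ and each of $x\pm\lambda e$ gives

$$|\langle t(x+u)-t(x),e\rangle|\le\langle t(x+\lambda e)-t(x-\lambda e),e\rangle+2M\lambda.$$

Multiply by a nonnegative Lipschitz cutoff function and apply $\mu$. By translation invariance, the right-h side contributes $O(\lambda)$. Now apply (3) to $h\mapsto t(x+sh)$, and decompose a small vector $y$ along a basis contained in $H$. For a fixed small open ball $V$ we obtain

$$\mu\big(1_V\,|t(\cdot+y)-t|\big)=O(|y|^{1/2}).$$

The function $\omega_r(x)=\operatorname{diam}T(B(x,\rho r))$ is lower semicontinuous. Inequality (7), applied to $T-t(x)$, gives

$$\omega_r(x)\le2C\sum_{s\in S}|t(x+rs)-t(x)|.$$

So $\int_V\omega_r\to0$ as $r\to0$. Thus $T$ is single-valued and continuous at almost every point. In particular, $t$ is measurable.

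*Differentiability.* On each translate of $E_j$, the orthogonal projection of $t$ onto $E_j$ is a bounded monotone map. Such a map is locally of bounded variation, with a bound depending only on its supremum and the size of the region [1, Proposition 5.1]. By Fubini's theorem, the distribution $\partial_u\langle t,e\rangle$ is a Radon measure for $u,e\in E_j$. By nondegeneracy these tensors $u\otimes e$ span $\mathbb{R}^n\otimes\mathbb{R}^n$, so $t$ is locally of bounded variation. Consequently [4, Theorem 3.83], for almost every $x_0$ there is a linear map $L$ such that

$$\int_{B(x_0,\delta)}|t(z)-t(x_0)-L(z-x_0)|\,dz=o(\delta^{n+1}).$$

Fix such an $x_0$ at which $T$ is single-valued, and let $0<\varepsilon<1$. For $y$ near $x_0$ put $\delta=|y-x_0|$, $r=\varepsilon\delta$ and $c=t(x_0)+L(y-x_0)$. For $y^*\in T(y)$ and every $x\in B(y,\rho r)$, inequality (7) gives $|y^*-c|\le C\sum_{s\in S}|t(x+rs)-c|$. Averaging over $x$, we find

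$$|y^*-c|\le C'\big(\|L\|\varepsilon\delta+\varepsilon^{-n}o(\delta)\big).$$

Since $\varepsilon$ is arbitrary, $T$ is differentiable at $x_0$. □

We can now state the main result.

**Theorem 3.6.** *Let $\mathcal E$ be a finite family of subspaces of $\mathbb{R}^n$ that is defined over a real number field $K$ and has an adapted lattice. The following are equivalent.*

(i) *$\mathcal E$ is nondegenerate; that is, for every embedding $\tau:K\to\mathbb{C}$, system (2) has only the solution $A=0$.*

(ii) *Estimate (7) holds for some finite set $S$ and some constants $\rho$, $C$.*

(iii) *Every $\mathcal E$-premonotone operator is locally bounded in the interior of its domain.*

(iv) *Every $\mathcal E$-monotone operator is locally bounded in the interior of its domain.*

(v) *Every $\mathcal E$-monotone operator is differentiable almost everywhere in the interior of its domain.*

**Proof.** Theorem 3.4 and Proposition 3.5 show that (i) implies (ii) and (v). Clearly (ii) implies (iii), which implies (iv). If (i) fails, the operator of Proposition 2.4(i) violates both (iv) and (v). □

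**Corollary 3.7.** *Let $n\ge2$, and let $\mathcal E$ be a finite family of planes in $\mathbb{R}^n$, each spanned by vectors with algebraic coordinates. If any $\lceil n/2\rceil$ of them span $\mathbb{R}^n$, then (i)–(v) are equivalent.*

**Proof.** If $\mathcal E$ is degenerate, all five statements fail by Proposition 2.4. Suppose that it is nondegenerate. Each plane imposes only one linear condition on alternating forms, so $N\ge n(n-1)/2$. For $m=\lceil n/2\rceil$ we have $m(m-1)\le(n^2-1)/4<N$. Proposition 2.7 therefore provides an adapted lattice. □

**Corollary 3.8.** *Call an $N$-tuple of planes in $\mathbb{R}^n$, $n\geq 2$, sufficient if it satisfies (iv).*

(i) *If $N<n(n-1)/2$, no tuple is sufficient.*

(ii) *If $N\ge n(n-1)/2$, every rational tuple outside a proper algebraic subset is sufficient. In particular, the sufficient tuples are dense.*

(iii) *If $n\ge4$, then for every $N$ the sufficient tuples form a set of measure zero.*

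**Proof.** Part (i) follows from the count in the preceding proof, and part (iii) from Propositions 2.4 and 2.5.

For (ii), consider two conditions: the spaces $E_j\otimes E_j$ span $\mathbb{R}^n\otimes\mathbb{R}^n$, and any $\lceil n/2\rceil$ of the planes span $\mathbb{R}^n$. Each amounts to the nonvanishing of a polynomial in the coordinates of spanning vectors. Neither polynomial is identically zero; for the first, take a tuple containing all the coordinate planes. Corollary 3.7 applies to every rational tuple satisfying both conditions. □

**Example 3.9.** Consider the planes (1). By Proposition 2.7, the four lines of slopes $0,\infty,1,\alpha$ in $\mathbb{R}^2$ have an adapted lattice $\Gamma_1$ over $K=\mathbb{Q}(\alpha,\beta)$. Let $\Gamma_2$ be such a lattice for the slopes $0,\infty,1,\beta$.

Then $\Gamma_1\times\Gamma_2$ is adapted to (1). Indeed, if a hyperplane contains neither of the first two planes, these already generate the lattice. If it contains one of them, it does not contain the other, and it contains at most one of the last four. The remaining three then generate the missing factor.

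Let $A$ satisfy (2), and put $b_{ik}=\langle Ae_i,e_k\rangle$. The first four planes force all entries except $b_{14},b_{23},b_{32},b_{41}$ to vanish. The last two give

$$b_{14}+b_{23}=\beta b_{14}+\tau(\alpha)b_{23}=0,\qquad b_{32}+b_{41}=\alpha b_{32}+\tau(\beta)b_{41}=0.$$

A nonzero solution exists exactly when $\tau(\alpha)=\beta$ or $\tau(\beta)=\alpha$. This proves the assertion made in the Introduction. For instance, local boundedness holds for $(\alpha,\beta)=(\sqrt2,\sqrt3)$ and fails for $(\sqrt2,-\sqrt2)$.

**Remark 3.10.** Nondegeneracy is necessary for every finite family. We do not know whether it is sufficient for families that are not defined over a number field or that have no adapted lattice.

## 4. Local boundedness in Banach spaces

The counterexamples of Section 2 are highly irregular. Once they are excluded, a criterion can be given in every Banach space $X\ne\{0\}$.

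We say that a family $\{E_j\}$ of closed subspaces has the *complement property* if, for every partition of the index set into two parts, the algebraic sum of the $E_j$ over one of the parts is $X$. For lines in $\mathbb{R}^n$ this property is known from phase retrieval [5], and it is the ellipticity condition underlying estimates such as those in [8, 16]. We will use the fact that the range of a nonsurjective bounded linear map between Banach spaces is meager.

**Theorem 4.1.** *For a countable family $\mathcal E=\{E_j\}$ of closed subspaces of $X$, the following are equivalent.*

(i) *$\mathcal E$ has the complement property.*

(ii) *Every $\mathcal E$-premonotone operator $T$ for which $m_T$ has the Baire property on $\operatorname{int}D(T)$ is locally bounded on $\operatorname{int}D(T)$.*

**Proof.** Assume (i). By Baire's theorem, a countable family with sum $X$ has a finite subfamily with sum $X$. The set of partitions is compact in the product topology, so some finite subfamily $E_1,\dots,E_N$ already has the complement property.

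Consider the finite tree of words $\alpha=((j_1,\epsilon_1),\dots,(j_k,\epsilon_k))$, where the $j_i\le N$ are distinct, $\epsilon_i\in\{1,2\}$, and $E_{j_1}+\dots+E_{j_{k-1}}\ne X$. Its root is the empty word, and $\alpha$ is a leaf when $E_{j_1}+\dots+E_{j_k}=X$.

A *labeling* assigns vectors $w_\emptyset\in X$ and $w_\alpha\in E_{j_k}$ so that the label of every non-leaf is the sum of the labels of its children. The labelings form a Banach space $P$ with norm $\sum\|w_\alpha\|$. Let $z_\alpha$ be the sum of the labels of the nonempty initial segments of $\alpha$.

For each leaf $\alpha$, the map $(w_\emptyset,z_\alpha):P\to X\times X$ is onto. Indeed, at a non-leaf the unused subspaces have sum $X$, so any label can be distributed among the children. A transfer between the children $(j,1)$ and $(j,2)$ then allows us to prescribe the next label on the path to $\alpha$. By the open mapping theorem, $z_\alpha$ is an open continuous map on each affine space $P_w=\{w_\emptyset=w\}$.

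Let $p_\nu\to p\in\operatorname{int}D(T)$ and $p_\nu^*\in T(p_\nu)$. Choose $r$ and $\sigma_0$ such that $B(p,2r)\subseteq D(T)$ and $\sigma_{E_j}\le\sigma_0$ on this ball for $j\le N$. Let $G$ be the union of the open subsets of $D(T)$ on which $m_T$ is bounded outside a meager set. By the Baire property, $G$ is dense in $\operatorname{int}D(T)$.

Fix $w$ so small that $P_w$ contains labelings of norm less than $r$. Since the maps $z_\alpha$ are open, one of these labelings satisfies $p+z_\alpha\in G$ for all leaves $\alpha$. Preimages of meager sets under $z_\alpha$ are meager. Hence there is a constant $M$ such that, for every large $\nu$, some nearby labeling in $P_w$, of norm less than $r$, satisfies $m_T(p_\nu+z_\alpha)<M$ at all leaves.

Choose $x_\alpha^*\in T(p_\nu+z_\alpha)$ for every word, with $x_\emptyset^*=p_\nu^*$ and $\|x_\alpha^*\|\le M$ at the leaves. For each non-leaf $\alpha$,

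$$\langle x_\alpha^*,w_\alpha\rangle=\sum_\beta\langle x_\alpha^*,w_\beta\rangle\le\sum_\beta\big(\langle x_\beta^*,w_\beta\rangle+\sigma_0\|w_\beta\|\big),$$

where $\beta$ runs through the children of $\alpha$. Therefore $\langle p_\nu^*,w\rangle\le(M+\sigma_0)r$ for large $\nu$. This applies to every sufficiently small $w$, so $(p_\nu^*)$ is bounded by the Banach–Steinhaus theorem. Thus (ii) holds.

Conversely, suppose that the index set splits into $I$ and $J$, with neither sum equal to $X$. The space $Z=\sum_{i\in I}E_i$ is meager; choose $u\notin Z$. For each $k$, the sum map $\bigoplus_{j\in J,\,j\le k}E_j\to X$ is not onto, so its adjoint is not bounded below. Hence there exists $a_k\in X^*$ with $\|a_k\|=k$ and $\|a_k|_{E_j}\|\le1$ for all $j\in J$ with $j\le k$.

Define $T=a_k$ on $u/k+Z$, and $T=0$ elsewhere. For $i\in I$, $T$ is constant on the translates of $E_i$. For $j\in J$, it is σ-monotone along $E_j$ with the finite constant $\sigma=2\sup_k\|a_k|_{E_j}\|$. It vanishes outside a meager set, so $m_T$ has the Baire property. But $T$ is not locally bounded at $0$. □

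In $\mathbb{R}^n$, a family of $2\lceil n/2\rceil-1$ planes in general position has the complement property. By Corollary 3.8, removing the regularity assumption raises the number of planes needed from this linear bound to exactly $n(n-1)/2$.

## References

[1] G. Alberti, L. Ambrosio: A geometrical approach to monotone functions in $\mathbb{R}^n$, Math. Z. 230 (1999) 259–316.

[2] M. H. Alizadeh, M. Bianchi, R. Pini: On e-monotonicity and maximality of operators in Banach spaces, J. Glob. Optim. (2024), DOI 10.1007/s10898-024-01435-8.

[3] M. H. Alizadeh, N. Hadjisavvas, M. Roohi: Local boundedness properties for generalized monotone operators, J. Convex Analysis 19 (2012) 49–61.

[4] L. Ambrosio, N. Fusco, D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford (2000).

[5] R. Balan, P. Casazza, D. Edidin: On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006) 345–356.

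[6] Z. M. Balogh, A. Calogero, R. Pini: On the local boundedness of maximal H-monotone operators, arXiv:1605.02485 (2016).

[7] Z. Daróczy: Notwendige und hinreichende Bedingungen für die Existenz von nichtkonstanten Lösungen linearer Funktionalgleichungen, Acta Sci. Math. (Szeged) 22 (1961) 31–41.

[8] D. G. de Figueiredo: The coerciveness problem for forms over vector valued functions, Comm. Pure Appl. Math. 16 (1963) 63–94.

[9] J. Hirsch: A note on the a.e. second-order differentiability of rank-one convex functions, arXiv:2511.08397 (2025).

[10] A. N. Iusem, G. Kassay, W. Sosa: An existence result for equilibrium problems with some surjectivity consequences, J. Convex Analysis 16 (2009) 807–826.

[11] S. G. Langton: Valuative criteria for families of vector bundles on algebraic varieties, Ann. of Math. 101 (1975) 88–110.

[12] Y. Meyer: Algebraic Numbers and Harmonic Analysis, North-Holland, Amsterdam (1972).

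[13] F. Mignot: Contrôle dans les inéquations variationnelles elliptiques, J. Funct. Anal. 22 (1976) 130–185.

[14] R. T. Rockafellar: Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397–407.

[15] B. Roth, W. Whiteley: Tensegrity frameworks, Trans. Amer. Math. Soc. 265 (1981) 419–446.

[16] D. Spector, J. Van Schaftingen: Optimal embeddings into Lorentz spaces for some vector differential operators via Gagliardo's lemma, arXiv:1811.02691 (2018).

[17] L. Veselý: Local uniform boundedness principle for families of ε-monotone operators, Nonlinear Anal. 24 (1995) 1299–1304.
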